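\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\im}{\operatorname{im}}
\newcommand{\Rank}{\operatorname{Rank}}

\begin{document}

\title{Undecidability of Exact Null Controllability for Discrete-Time Stochastic Systems with State Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the Gramian and rank criteria of \emph{J. Xu and H. Zhang, arXiv:2312.17577} extend to discrete-time linear systems with multiplicative noise and state delay. Exact null controllability means here that every initial state can be brought to zero almost surely at some finite time, without having to stay there. We prove that no algorithm decides this property when the control matrix $\bar B$ of the noise term has rank $n-1$ or is zero, even for integer coefficients, a fixed state dimension $n$ and a one-step delay. When $\bar B$ has rank $n$ and the coefficients are rational, the problem is Turing equivalent to the Skolem problem for linear recurrences. Null controllability of a scalar output by a scalar input is undecidable even without delay. In contrast, for rational coefficients and any rank, one can decide whether all terminal states that are affine in each noise variable are reachable at some horizon. The key construction is a system whose null controllable subspaces carry out the run of a counter machine as the horizon grows.
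\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrollability} of a linear system with constant coefficients and unconstrained inputs is usually settled by a finite rank computation. Kalman's criterion is the model, and tests of the same kind exist for deterministic difference equations with delays \cite{Maz,AM}.

Rank tests have also been found in the presence of multiplicative noise. For It\^o equations, \cite{Peng} characterized exact controllability when the control matrix $\bar B$ of the noise term has full row rank. Approximate controllability was treated in \cite{Gor} and partial controllability in \cite{WY}. Recently, \cite{LW} gave finite tests, including one for exact null controllability, for every rank of $\bar B$. In discrete time, Xu and Zhang \cite{XZ} obtained necessary and sufficient Gramian and rank criteria under $\Rank(\bar B)=n$ and an invertibility assumption. Hautus criteria and criteria for a prescribed horizon were added in \cite{Zuo}.

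The picture is less complete with a state delay or an output. For state delay, \cite[Theorem 7]{XZ} gives only a sufficient condition, which needs full rank and the solvability of an auxiliary matrix recursion. For outputs, \cite[Theorems 4 and 5]{XZ} require the output to obey an equation of its own. It is natural to look for criteria without these restrictions.

In this paper, we show that no computable criterion exists in general. The results are the following.
\begin{itemize}
\item With a one-step delay and either $\Rank(\bar B)=n-1$ or $\bar B=0$, every recursively enumerable set is the set of values of one coefficient for which some fixed system is exactly null controllable. Hence the property is undecidable (Theorem \ref{t1} and Corollary \ref{c1}).
\item With $\Rank(\bar B)=n$ and rational coefficients, deciding the property is Turing equivalent to the Skolem problem (Theorem \ref{t2}). A criterion of the usual Gramian or rank form is impossible already for $n=2$ (Example \ref{e1}).
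\item Without delay, it is undecidable whether a scalar input can bring a scalar output to zero from every initial state (Theorem \ref{t3}).
\item Exact controllability to targets that are affine in each noise variable is decidable for rational coefficients and any rank, although it is the stronger property (Theorem \ref{t4}).
\end{itemize}
Two recent preprints \cite{Sk1,Sk2} present proofs that the Skolem problem is decidable. We neither use nor verify them. If they are correct, null controllability with state delay is decidable at rank $n$ and undecidable at rank $n-1$.

Undecidability is familiar for nonlinear and hybrid systems \cite{BT}. The closest result we know for linear systems is \cite{FOPSW}, where point-to-point reachability is shown to be undecidable if the inputs range over a finite union of affine subspaces, and Skolem-hard for a simpler union. Here the inputs are unconstrained, and every reachable set is affine. The computation comes from the adaptedness of the controller, which produces sums and intersections of subspaces. The idea of doing arithmetic with these two operations goes back to von Staudt, and it was used for undecidability in lattice theory in \cite{Lip}.

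Section II states the problem, and Section III converts it into a recursion of subspaces. Section IV encodes counter machines by subspaces. Sections V and VI treat deficient rank and full rank. Outputs are considered in Section VII and exact controllability in Section VIII. Examples and conclusions close the paper.

We write $x'$ for the transpose, $\im M$ and $\ker M$ for the range and kernel, $\langle v\rangle$ for the span of $v$, and $V^\perp$ for the orthogonal complement. Let $\mathbb N=\{0,1,\ldots\}$. Relations between random vectors hold almost surely.

\section{Problem Formulation}

Consider the system of \cite[Section VII]{XZ},
\begin{align}
x(k+1)={}&[Ax(k)+A_1x(k-d)+Bu(k)]\nonumber\\
&+w(k)[\bar Ax(k)+\bar Bu(k)],\label{sys}
\end{align}
with $x(k)\in R^n$, $u(k)\in R^m$, constant matrices and an integer delay $d\ge1$. The scalars $w(k)$ are i.i.d. with mean zero and variance one, and their law is otherwise arbitrary. Let $\mathcal F(k)=\sigma\{w(0),\ldots,w(k)\}$, with $\mathcal F(-1)$ trivial. A controller is admissible if each $u(k)$ is square integrable and $\mathcal F(k-1)$-measurable. Initial data are deterministic.

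\begin{definition}\label{d1} (Exact null controllability)
System (\ref{sys}) is exactly null controllable if, for every $x(0)$ and with $x(-1)=\cdots=x(-d)=0$, some admissible controller gives $x(N+1)=0$ for some $N\ge1$. It is exactly null controllable \emph{from all histories} if this holds for every choice of $x(0),\ldots,x(-d)$.
\end{definition}

\begin{definition}\label{d2} (Partial null controllability)
Let $A_1=0$. System (\ref{sys}) is $H$-partially exactly null controllable if, for every $x(0)$, some admissible controller gives $Hx(N+1)=0$ for some $N\ge1$.
\end{definition}

For a subspace $V$, let $\mathcal P_j(V)$ be the space of polynomials in $w(0),\ldots,w(j-1)$ that have coefficients in $V$ and degree at most one in each variable.

\begin{definition}\label{d3} (Exact controllability)
System (\ref{sys}) is exactly controllable if there is $N\ge1$ such that, for every $x(0)$ with zero history and every $\eta\in\mathcal P_{N+1}(R^n)$, some admissible controller gives $x(N+1)=\eta$.
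\end{definition}

\begin{remark}
The zero history in Definition \ref{d1} is the convention in the proof of \cite[Theorem 7]{XZ}. Our results cover both versions. The target sets of \cite{XZ} are defined by backward equations and differ in general from those of Definition \ref{d3}. Ours make sense for every rank, and they contain all $\mathcal F(N)$-measurable targets when the noise takes two values.
\end{remark}

A set $\mathcal K\subset\mathbb N$ is \emph{recursively enumerable} (r.e.) if some algorithm halts exactly on the inputs in $\mathcal K$. Some r.e. sets are undecidable \cite{Min}. A \emph{linear recurrence sequence} (LRS) is a rational sequence given by initial values and a linear recurrence with constant rational coefficients. The \emph{Skolem problem} asks whether a given LRS has a zero term.

\section{Equivalent Subspace Recursion}

We begin with a delay-free system in $R^\nu$,
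\begin{equation}
\xi(k+1)=[\mathcal A\xi(k)+\mathcal Bu(k)]+w(k)[\bar{\mathcal A}\xi(k)+\bar{\mathcal B}u(k)].\label{aug}
\end{equation}
For a subspace $V\subset R^\nu$, define the subspace
\begin{equation}
\Phi(V)=\{\xi:\exists u,\ \mathcal A\xi+\mathcal Bu\in V,\ \bar{\mathcal A}\xi+\bar{\mathcal B}u\in V\}.\label{phi}
\end{equation}
By choosing $u$ on a basis of $\Phi(V)$, we obtain a matrix $K_V$ such that $u=K_V\xi$ works in (\ref{phi}) for all $\xi\in\Phi(V)$. Given a target subspace $V_0$, put $V_{j+1}=\Phi(V_j)$.

\begin{lemma}\label{l1}
An admissible controller with $\xi(j)\in V_0$ exists if and only if $\xi(0)\in V_j$. Every point of a subspace $X_0$ can be steered into $V_0$ at some time $j\ge2$ if and only if $X_0\subset V_j$ for some $j\ge2$.
\end{lemma}
Proof. If $a,b$ are square integrable and $\mathcal F(k-1)$-measurable, then
\begin{equation}
a+w(k)b\in V\iff a\in V\text{ and }b\in V.\label{split}
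\end{equation}
Indeed, with $\zeta=a+w(k)b$ we have $a=E[\zeta|\mathcal F(k-1)]$ and $b=E[w(k)\zeta|\mathcal F(k-1)]$. Thus $\xi(k+1)\in V$ implies $\xi(k)\in\Phi(V)$, and necessity follows by backward induction.

Conversely, the feedback $u(k)=K_{V_{j-k-1}}\xi(k)$ keeps $\xi(k)$ in $V_{j-k}$. It is square integrable because $w(k)$ is independent of $\mathcal F(k-1)$. The last assertion holds because $X_0$ is not a countable union of proper subspaces. \hfill $\blacksquare$

Stacking $x(k),\ldots,x(k-d)$ puts (\ref{sys}) in the form (\ref{aug}). With $J=[I\ 0\ \cdots\ 0]'$, the target is $V_0=\ker J'$. The two versions of Definition \ref{d1} then ask for $\im J\subset V_j$ and for $V_j=R^\nu$, respectively, for some $j\ge2$.

\begin{remark}
The map $\Phi$ preserves inclusion. If $V_0=0$, the $V_j$ increase and stabilize within $\nu$ steps. This covers systems without delay, and also the requirement that the whole stacked state vanish. The related recursions in \cite{Gor,LW,Zuo} are monotone too. For the target $\ker J'$, the sequence need not be monotone.
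\end{remark}

\section{Counter Machines as Subspace Recursions}

A counter machine has finitely many locations, including a start $q_0$ and a halt $q_*$, and counters $c\in R^\rho$. Each edge $e=1,\ldots,r$ has a source $q_e$, a destination $q_e^+$, an increment $\delta_e\in R^\rho$ and a guard. The guard is void, or $c_i=0$, or $c_i\ne0$, for some $i$. An edge whose guard holds takes $(q_e,c)$ to $(q_e^+,c+\delta_e)$. No edge leaves $q_*$, and at every other location exactly one edge is enabled for each $c$.

For every r.e. set $\mathcal K$, there is such a machine with increments in $\{0,\pm1\}^\rho$ that halts from the counters $(\theta,0,\ldots,0)$, $\theta\in\mathbb N$, exactly when $\theta\in\mathcal K$ \cite{Min}. We add a new counter and a prefix to this machine. The first edge adds $\theta$ to the new counter. A loop then moves one unit at a time from it to the input counter, until the new counter is zero. For every \emph{real} $\theta$, the resulting machine halts from $(q_0,0)$ if and only if $\theta\in\mathcal K$. We fix this machine and this run.

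Let $W$ be the coordinate space with one block $(\alpha_q,\beta_q)\in R\times R^\rho$ for each location $q$. The configuration $(q,c)$ is represented by the vector $\gamma(q,c)$ with $(1,c)$ in block $q$ and zeros elsewhere. For $v\in W$, let $M_ev$ have
\[
\big(\alpha_{q_e}(v),\ \beta_{q_e}(v)+\alpha_{q_e}(v)\delta_e\big)
\]
in block $q_e^+$ and zeros elsewhere. Define
\[
g_e(v,\tilde v)=\begin{cases}
0,&\text{void guard},\\
\beta_{q_e,i}(v),&\text{guard }c_i=0,\\
\alpha_{q_e}(v)-\beta_{q_e,i}(\tilde v),&\text{guard }c_i\ne0,
\end{cases}
\]
and, for a subspace $U\subset W$,
\[
\Theta(U)=\sum_{e=1}^r\{M_ev:\ v,\tilde v\in U,\ g_e(v,\tilde v)=0\}.
\]

\begin{lemma}\label{l2}
If $(q,c)$ has the successor $(\hat q,\hat c)$, then $\Theta(\langle\gamma(q,c)\rangle)=\langle\gamma(\hat q,\hat c)\rangle$. Moreover, $\Theta(\langle\gamma(q_*,c)\rangle)=0$.
\end{lemma}
Proof. Write $v=\lambda\gamma(q,c)$ and $\tilde v=\tilde\lambda\gamma(q,c)$. If $q_e\ne q$, then $M_ev=0$. If $q_e=q$, then $M_ev=\lambda\gamma(q_e^+,c+\delta_e)$. For the three kinds of guard, the condition $g_e=0$ is void, or $\lambda c_i=0$, or $\lambda=\tilde\lambda c_i$. Hence $\lambda$ is free if the edge is enabled, and $\lambda=0$ otherwise. \hfill $\blacksquare$

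Next we split $\Theta$ into steps, each of which takes one sum or imposes one scalar constraint. Let $Y=W\times W^{2r}$.

\begin{lemma}\label{l3}
There are an odd $p\ge3$, matrices $Q_i$ on $Y$ and linear forms $h_i$ on $Y$, $0\le i<p$, with the following properties.
\begin{itemize}
\item[1.] For each $i$, $Q_i=0$ or $h_i=0$. Both vanish if $i$ is even or $i=1$.
\item[2.] One entry of one $Q_i$ equals $\theta$. All other entries lie in $\{0,\pm1\}$ and do not depend on $\theta$.
\item[3.] Put $U_0=\langle(\gamma(q_0,0),0)\rangle$ and
\begin{equation}
U_{j+1}=(U_j+Q_iU_j)\cap\ker h_i,\quad i=j\bmod p.\label{prog}
\end{equation}
If the machine is in $(q,c)$ after $\tau$ steps, then $U_{p\tau}=U_{p\tau+1}=\langle(\gamma(q,c),0)\rangle$. Moreover, $U_j=0$ for some $j$ if and only if $\theta\in\mathcal K$.
\end{itemize}
\end{lemma}
Proof. Write the points of $Y$ as $(v;v_1,\tilde v_1,\ldots,v_r,\tilde v_r)$. Starting from any subspace $U\times0$, perform the following steps of type (\ref{prog}).
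\begin{itemize}
\item For each of the last $2r$ components in turn, use the matrix that copies $v$ into this component and puts zero in all others. The result is $U\times U^{2r}$.
\item Set the coordinates of $v$ to zero one at a time, and then impose $g_e(v_e,\tilde v_e)=0$ one edge at a time. The result is $0\times\tilde U$, where $\tilde U\subset U^{2r}$ is defined by the equations $g_e=0$.
\item Use the matrix that sends a point to $(\sum_eM_ev_e;0)$. The result is $\Theta(U)\times\tilde U$.
\item Set the coordinates of the last $2r$ components to zero one at a time. The result is $\Theta(U)\times0$.
\end{itemize}
Number these steps $3,5,\ldots,p-2$, and put $Q_i=0$, $h_i=0$ for all other $i$. Properties 1 and 2 hold by construction. Property 3 follows from Lemma \ref{l2}, since (\ref{prog}) maps the zero subspace to itself. \hfill $\blacksquare$

\section{State Delay with Deficient Rank}

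We now realize the periodic recursion (\ref{prog}) by a time-invariant system.

\begin{theorem}\label{t1}
Let $\mathcal K\subset\mathbb N$ be r.e., and prescribe either
\[
\text{(a) }\Rank(\bar B)=n-1\qquad\text{or}\qquad\text{(b) }\bar B=0.
\]
There is a system (\ref{sys}) of this type with $d=1$, in which one coefficient is a real parameter $\theta$, all others are fixed in $\{0,\pm1\}$, and $A_1$ has a single nonzero entry, such that:
\begin{itemize}
\item[1.] If $\theta\in\mathcal K$, the system is exactly null controllable from all histories.
\item[2.] If $\theta\notin\mathcal K$, it is not exactly null controllable, even with zero history.
\end{itemize}
\end{theorem}
Proof. \emph{Step 1: Construction.} Let $y_1,\ldots,y_s$ be the standard basis of $Y$, and put
\[
X=Y^p\times R^{s+5}\times R.
\]
Write $y^{[i]}$ for $y\in Y$ placed in the $i$th copy of $Y$, with $i$ read modulo $p$. Let $f_0,\ldots,f_{s+4}$ be the standard basis of the second factor, with indices modulo $s+5$, and let $t$ be the unit vector of the last factor. Define a permutation matrix $S$ and a linear form $h$ by
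\begin{gather*}
Sy^{[i]}=y^{[i+1]},\quad Sf_b=f_{b+1},\quad St=t,\\
h(y^{[i+1]})=h_i(y),\quad h(f_b)=h(t)=0.
\end{gather*}
Let $\alpha_*(y)$ be the coordinate $\alpha_{q_*}$ of the first component of $y$. Define a matrix $Q$ by
\begin{gather*}
Qy^{[i]}=(Q_iy)^{[i]}\ \ (i\ne1),\qquad Qy^{[1]}=\alpha_*(y)f_0,\\
Qf_0=Qf_1=Qt=0,\qquad Qf_2=Qf_3=f_0,\\
Qf_4=t,\qquad Qf_{4+a}=y_a^{[1]}\ \ (1\le a\le s).
\end{gather*}
The vector $o=(\gamma(q_0,0),0)^{[0]}$ belongs to the standard basis of $X$. Let $Z$ be spanned by all standard basis vectors except $o$ and $t$. With $z(k)\in Z$, consider
\begin{align}
\xi(k+1)={}&S^{-1}\xi(k)+Qz(k)\nonumber\\
&+w(k)[z(k)+h(\xi(k))t].\label{ring}
\end{align}
In case (a), $z(k)$ is the control. In case (b), $z(k)$ is an additional state, governed by $z(k+1)=u(k)$.

Informally, the copy of $Y$ in use records the current step of (\ref{prog}). The control produces the sums, and the noise collected in the coordinate $t$ forces the intersections. The vectors $f_b$ play no role until the machine halts.

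\emph{Step 2: Delay form.} The vector $t$ and the vectors in $Z$ and $\im Q$ have zero $o$-coordinate. Hence the $o$-coordinate of $\xi(k+1)$ equals the $So$-coordinate of $\xi(k)$. Since $h_{p-1}=0$, we have $h(o)=0$. The $o$-coordinate of $\xi(k)$ therefore occurs on the right of (\ref{ring}) only once, in the drift of the $S^{-1}o$-coordinate.

Let $x$ consist of all coordinates of $\xi$ except the $o$-coordinate, together with $z$ in case (b). Then $x$ satisfies (\ref{sys}) with $d=1$ and with coefficients as claimed. In case (a), $\bar B$ is the inclusion of $Z$ in $Z+\langle t\rangle$, so it has rank $n-1$. In case (b), $\bar B=0$. The only relevant entry of $x(-1)$ is the $o$-coordinate of $\xi(0)$. The target $x=0$ is $\langle o\rangle$ in case (a) and $\langle o\rangle\times0$ in case (b).

\emph{Step 3: The recursion.} In case (a), let $V_j=V_j^0$ be the subspaces of Lemma \ref{l1}. In case (b), denote those subspaces by $\hat V_j\subset X\times Z$, let $V_j$ be the projection of $\hat V_j$ on $X$, and let $V_j^0=\{\xi:(\xi,0)\in\hat V_j\}$. In both cases $V_j^0\subset V_j$ and $V_0=\langle o\rangle$. By (\ref{phi}), $\xi\in V_{j+1}$ if and only if some $z\in Z$ satisfies
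\begin{equation}
S^{-1}\xi+Qz\in V_j,\qquad z+h(\xi)t\in V_j^0.\label{rec}
\end{equation}
If $z=0$ works, then $\xi\in V^0_{j+1}$. In case (b), $\hat V_{j+1}$ is exactly the set of pairs satisfying (\ref{rec}).

\emph{Step 4: Simulation.} Let $\tau\le\infty$ be the number of steps in the run. We claim that, for all integers $0\le j\le p\tau+1$,
\begin{equation}
V_j=U_j^{[j]},\quad\text{and }V_j^0=V_j\text{ if }j\bmod p\text{ is odd}.\label{sim}
\end{equation}
This holds for $j=0$. Assume it for some $j\le p\tau$, and let $i=j\bmod p$. The vectors in $V_j$ and $Z$ have zero $t$-coordinate. So the second condition in (\ref{rec}) means that $h(\xi)=0$ and $z\in V_j^0$. Therefore
\[
V_{j+1}=S\big(V_j+Q(V_j^0\cap Z)\big)\cap\ker h.
\]
We have $Q(V_j^0\cap Z)=(Q_iU_j)^{[i]}$ in each of the three possible cases.
\begin{itemize}
\item If $i$ is even, both sides are zero.
\item If $i=1$, then $U_j$ represents a configuration reached after fewer than $\tau$ steps. So $\alpha_*$ vanishes on $U_j$, and both sides are zero.
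\item If $i\ge3$ is odd, then $V_j^0\cap Z=V_j=U_j^{[i]}$.
\end{itemize}
Comparison with (\ref{prog}) gives $V_{j+1}=U_{j+1}^{[j+1]}$. If $(j+1)\bmod p$ is odd, then $i$ is even and $V_{j+1}=SV_j\subset\ker h$. In that case $z=0$ works in (\ref{rec}), so $V^0_{j+1}=V_{j+1}$. This proves (\ref{sim}).

If $\theta\notin\mathcal K$, then $\tau=\infty$ and $t\notin V_j$ for all $j$. The initial state $\xi(0)=t$, with $z(0)=0$ in case (b), has zero history and cannot be steered to the target. This proves Item 2.

\emph{Step 5: After the halt.} Let $\theta\in\mathcal K$. Taking $z=0$ and $z=-v$ in (\ref{rec}) gives, respectively,
\begin{align}
v\in V_j,\ h(Sv)t\in V_j^0&\Rightarrow Sv\in V^0_{j+1},\label{r1}\\
v\in V_j^0\cap Z,\ h(SQv)t\in V_j^0&\Rightarrow SQv\in V_{j+1}.\label{r2}
\end{align}
The condition involving $h$ holds automatically when the vector produced is $t$ or some $f_b$.

By (\ref{sim}) and Lemma \ref{l3}, $V^0_{p\tau+1}\cap Z$ contains a vector $v=(\gamma(q_*,c),0)^{[1]}$. Since $SQv=f_1$, (\ref{r2}) gives $f_1\in V_{p\tau+2}$. Whenever $f_1\in V_j$, (\ref{r1}) gives $f_2\in V^0_{j+1}$ and $f_3\in V^0_{j+2}$, and then (\ref{r2}) gives $f_1\in V_{j+2}$ and $f_1\in V_{j+3}$. Hence $f_1\in V_j$ for all $j\ge p\tau+4$.

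The following statements now hold, one after another, for all sufficiently large $j$.
\begin{itemize}
\item Every $f_b$ lies in $V_j^0$, by repeated use of (\ref{r1}).
\item $t\in V_j^0$, by (\ref{r2}) with $v=f_4$ and then (\ref{r1}) with $v=t$. From then on, all conditions involving $h$ hold.
\item Every $y_a^{[2]}$ lies in $V_j$, by (\ref{r2}) with $v=f_{4+a}$.
\item Every $y_a^{[i]}$ lies in $V_j^0$, by repeated use of (\ref{r1}).
\end{itemize}
So $V_j^0=V_j=X$ for large $j$. In case (b), (\ref{rec}) then gives $\hat V_{j+1}=X\times Z$. Item 1 follows from Lemma \ref{l1}. \hfill $\blacksquare$

\begin{corollary}\label{c1}
In each of the cases (a) and (b), there are fixed $n$ and $m$ for which exact null controllability of (\ref{sys}), with $d=1$ and integer coefficients, is undecidable. For the controllable systems in this class, no computable function of the coefficients bounds the required horizon $N$. Both statements hold for either version of Definition \ref{d1}.
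\end{corollary}
Proof. Apply Theorem \ref{t1} to an undecidable r.e. set. A computable bound on $N$ would decide membership in this set, since each subspace in Lemma \ref{l1} is computed by rational linear algebra. \hfill $\blacksquare$

\section{State Delay with Full Rank}

The simulation above uses subspaces whose dimension rises and falls. When $\Rank(\bar B)=n$, the dimension cannot fall, and the remaining difficulty is to find the times at which it rises.

\begin{theorem}\label{t2}
For either version of Definition \ref{d1}:
\begin{itemize}
\item[1.] Given an oracle for the Skolem problem, one can decide exact null controllability of (\ref{sys}) with rational coefficients, $\Rank(\bar B)=n$ and any $d\ge1$.
\item[2.] From any LRS one can compute a rational system (\ref{sys}), with $d=1$, $\bar A=0$, $\bar B=I$ and $A$ invertible, that is exactly null controllable if and only if the LRS has a zero term.
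\end{itemize}
\end{theorem}
Proof. \emph{Item 1.} We first recall a standard consequence of the oracle. By the Skolem--Mahler--Lech theorem \cite{Lech}, for every LRS $(a_j)$ there are $j_0\ge0$ and $\ell\ge1$ such that each subsequence $(a_{j_0+i+\ell j})_{j\ge0}$, $0\le i<\ell$, is identically zero or has no zero. These subsequences are LRS with computable recurrences. The first alternative is checked on the initial terms, and the second by the oracle. So a suitable pair $(j_0,\ell)$ can be found by search, which gives the zero set as an explicit ultimately periodic set. Sums and products of LRS are again LRS with computable recurrences. Hence we can compute the set of indices satisfying any Boolean combination of polynomial equations in finitely many LRS.

Following \cite{XZ}, choose an invertible rational $M$ with $\bar BM=[I\ 0]$, write $BM=[L\ F]$, and substitute $u=M[(z-\bar Ax)'\ v']'$. The stacked state satisfies
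\begin{equation}
\xi(k+1)=\mathcal A\xi(k)+J[Lz(k)+Fv(k)]+w(k)Jz(k),\label{full}
\end{equation}
where $\mathcal A$ is the block companion matrix formed from $A-L\bar A$ and $A_1$. Thus $\Phi(V)=\{\xi:\mathcal A\xi\in\Gamma(V)\}$, where
\[
\Gamma(V)=V+\{JLz:Jz\in V\}+\im JF.
\]
Taking the preimage under a square matrix never lowers the dimension. So $\dim\Phi(V)\ge\dim V$, with strict inequality if $\Gamma(V)\ne V$.

Suppose that $V_j=\ker K$ has been computed, starting with $j=2$. Put $\Xi_i=K\mathcal A^iJ$. The subspace $\ker K\mathcal A^i$ is fixed by $\Gamma$ if and only if
\begin{equation}
\Xi_iF=0,\qquad\Rank\begin{bmatrix}\Xi_i\\ \Xi_iL\end{bmatrix}=\Rank(\Xi_i).\label{fix}
\end{equation}
The entries of $K\mathcal A^i$ are LRS in $i$, and ranks are determined by the vanishing of minors. So we can compute the set of $i$ satisfying (\ref{fix}). There are two cases.
\begin{itemize}
\item If (\ref{fix}) holds for all $i$, then $V_{j+i}=\ker K\mathcal A^i$ for all $i$. It remains to decide whether $\Xi_i=0$ for some $i$, or, for all histories, whether $K\mathcal A^i=0$ for some $i$. The oracle does this.
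\item If (\ref{fix}) first fails at $i_0$, then $V_{j+i}=\ker K\mathcal A^i$ for $i\le i_0$, and $\dim V_{j+i_0+1}>\dim V_j$. We test $V_j,\ldots,V_{j+i_0}$ directly. If none of them gives controllability, we start again from $V_{j+i_0+1}$.
\end{itemize}
The second case occurs at most $n(d+1)$ times, so the procedure terminates.

\emph{Item 2.} Let $(a_j)$ be an LRS with characteristic polynomial $\chi$. After inspecting finitely many terms and shifting the index, we may assume that $\chi(0)\ne0$ and $a_0a_1\ne0$. If the inspection finds a zero, we output the controllable system of Example \ref{e1} with $\mu=1/2$.

Extend the sequence to all integers by its recurrence, and put $b_j=(j+1)a_j/a_0$. This sequence satisfies the recurrence with polynomial $\chi^2$, and
\[
b_{-1}=0,\qquad b_0=1,\qquad b_1\ne0.
\]
Let $n+1=2\deg\chi$. The companion matrix of $\chi^2$ gives an invertible rational matrix $T$, a row $\kappa$ and a column $o$ with $b_j=\kappa T^jo$ for all integers $j$. Pass to a rational basis of $\ker\kappa$ followed by $o$. Then $b_j$ is the last diagonal entry of $T^j$, and we can write
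\[
T^{-1}=\begin{bmatrix}A&g\\ c'&0\end{bmatrix}.
\]
Here $c\ne0$, and Cramer's rule gives $\det A=b_1\det T^{-1}\ne0$.

Take this $A$, together with $A_1=gc'$, $\bar A=0$, $\bar B=I$ and $B=L$, where $L$ is the companion matrix of $\lambda^n-2$. This polynomial is irreducible over the rationals. So the only rational $L$-invariant subspaces are $0$ and $R^n$.

The vector $\xi(k)=(x(k),c'x(k-1))$ satisfies (\ref{full}) with $\mathcal A=T^{-1}$, $J=[I\ 0]'$ and no input $v$. Identify $X_0=\im J$ with $R^n$. Zero histories give exactly the initial values in $X_0$, and arbitrary histories give all of $R^{n+1}$. The subspaces of Lemma \ref{l1} are rational and satisfy
\begin{equation}
V_0=\langle o\rangle,\qquad V_{j+1}=T\big(V_j+L(V_j\cap X_0)\big).\label{sk}
\end{equation}
If $a_j\ne0$ for all $j\ge0$, induction gives $V_j=\langle T^jo\rangle$ and $V_j\cap X_0=0$ for all $j$. The system is then not exactly null controllable.

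Otherwise $\deg\chi\ge2$, so $n\ge3$. At the first zero $j_0$, the line $V_{j_0}$ lies in $X_0$. Whenever $0\ne V_j\cap X_0\ne X_0$, this intersection is not $L$-invariant, and (\ref{sk}) raises the dimension. This happens at $j_0$. Afterwards $\dim V_j\ge2$, so $V_j\cap X_0\ne0$. The dimension therefore rises until $X_0\subset V_j$.

At that point either $V_j=R^{n+1}$ or $V_j=X_0$. In the latter case $V_{j+1}=TX_0\ne X_0$ because $c\ne0$, and the next step gives $R^{n+1}$. So the system is exactly null controllable from all histories. \hfill $\blacksquare$

\begin{remark}
The systems in Item 2 satisfy the two standing assumptions of \cite{XZ}, namely $\Rank(\bar B)=n$ and invertibility of $A-L\bar A$. The matrix $F$ has no columns, so the Gramian $G_N^d$ of \cite[Theorem 7]{XZ} is zero whenever it is defined. That test therefore detects none of the controllable systems in this family.
\end{remark}

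\section{Stochastic Systems with Scalar Output}

Passing to orthogonal complements turns the single constraint in (\ref{prog}) into a single input.

\begin{theorem}\label{t3}
For every r.e. set $\mathcal K$, there are a row vector $H$ and a system
\[
x(k+1)=Ax(k)+Bu(k)+w(k)\bar Ax(k)
\]
with scalar $u(k)$, in which one entry of $\bar A$ is a real parameter $\theta$ and all other coefficients are fixed in $\{0,\pm1\}$, that is $H$-partially exactly null controllable if and only if $\theta\in\mathcal K$. In particular, the property in Definition \ref{d2} is undecidable for one input, one output and integer coefficients, in a fixed dimension.
\end{theorem}
Proof. On the state space $Y^p$, define
\begin{gather*}
A'y^{[i]}=y^{[i+1]},\qquad\bar A'y^{[i]}=(Q_iy)^{[i+1]},\\
B'y^{[i]}=h_i(y),\qquad H'=(\gamma(q_0,0),0)^{[0]}.
\end{gather*}
Here $\Phi(V)=\{x:Ax\in V+\im B,\ \bar Ax\in V\}$, so
\[
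\Phi(V)^\perp=A'(V^\perp\cap\ker B')+\bar A'V^\perp.
\]
Since $Q_i=0$ or $h_i=0$, we have $(U\cap\ker h_i)+Q_iU=(U+Q_iU)\cap\ker h_i$ for every subspace $U\subset Y$. Starting from $V_0=\ker H$, induction gives $V_j^\perp=U_j^{[j]}$ for all $j$. By Lemmas \ref{l1} and \ref{l3}, the system has the stated property exactly when $\theta\in\mathcal K$. \hfill $\blacksquare$

\begin{remark}
Output null controllability is also undecidable when $\Rank(\bar B)=n-1$. Regard case (a) of (\ref{ring}) as a delay-free system on $X$, let $H$ delete the $o$-coordinate, and enlarge $Z$ by $o$. Steps 3--5 of the proof are unchanged. In this family the answer is the same if the controller may choose the unmeasured part of the initial state. Hence the criteria of \cite[Theorems 4 and 5]{XZ} have no computable extension to all systems of this rank.
\end{remark}

\section{Exact Controllability with Arbitrary Rank}

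The lower bounds do not carry over to Definition \ref{d3}. The reason is that, at a given horizon, this property is a full-rank condition. The proof uses a chain of algebraic sets, as in the zeroness test for polynomial automata \cite{BDSW}.

\begin{theorem}\label{t4}
Exact controllability of (\ref{sys}) in the sense of Definition \ref{d3} is decidable for rational coefficients, any delay and any rank of $\bar B$.
\end{theorem}
Proof. Use the stacked form (\ref{aug}). Let $\mathcal O_j$ be the set of subspaces $V$ such that, for every $\eta\in\mathcal P_j(R^\nu)$, some admissible controller gives $\xi(j)-\eta\in V$ from $\xi(0)=0$. The uncontrolled response at time $j$ lies in $\mathcal P_j(R^\nu)$. So the system is exactly controllable if and only if $\ker J'\in\mathcal O_j$ for some $j\ge2$.

Call $V$ \emph{regular} if the map $(\xi,u)\mapsto(\mathcal A\xi+\mathcal Bu,\bar{\mathcal A}\xi+\bar{\mathcal B}u)$ is onto $(R^\nu/V)^2$. We have $\mathcal O_0=\{R^\nu\}$, and we claim that
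\begin{equation}
V\in\mathcal O_{j+1}\iff V\text{ is regular and }\Phi(V)\in\mathcal O_j.\label{open}
\end{equation}
Let $V\in\mathcal O_{j+1}$. Applying (\ref{split}) for the targets $\eta_0+w(j)\eta_1$ with constant $\eta_0,\eta_1$ shows that $V$ is regular. For $\zeta\in\mathcal P_j(R^\nu)$, the target $\mathcal A\zeta+w(j)\bar{\mathcal A}\zeta$ and (\ref{split}) give $\xi(j)-\zeta\in\Phi(V)$. So $\Phi(V)\in\mathcal O_j$.

Conversely, write $\eta=\eta_0+w(j)\eta_1$ with $\eta_0,\eta_1\in\mathcal P_j(R^\nu)$. Regularity, applied to each coefficient, gives $\zeta\in\mathcal P_j(R^\nu)$ and $u_0\in\mathcal P_j(R^m)$ with
\[
\mathcal A\zeta+\mathcal Bu_0-\eta_0\in V,\qquad\bar{\mathcal A}\zeta+\bar{\mathcal B}u_0-\eta_1\in V.
\]
Steer the system so that $\xi(j)-\zeta\in\Phi(V)$, and set $u(j)=u_0+K_V(\xi(j)-\zeta)$. Then $\xi(j+1)-\eta\in V$, which proves (\ref{open}). By induction, this construction also shows that controllers with $u(k)\in\mathcal P_k(R^m)$ suffice.

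Let $\mathcal R_j\subset\mathcal P_j(R^\nu)$ be the space reached from zero by such controllers. It has a computable rational basis. The monomials in $\mathcal P_j$ are orthonormal, so a polynomial takes its values in $V$ exactly when its coefficients lie in $V$. For $G\in R^{\nu\times\nu}$, it follows that
\[
\im G\in\mathcal O_j\iff\mathcal R_j+\mathcal P_j(\im G)=\mathcal P_j(R^\nu).
\]
The right side says that a matrix with entries affine in $G$ has full row rank. Thus $\mathcal Z_j=\{G:\im G\notin\mathcal O_j\}$ is a real algebraic set with computable rational equations.

Since $\mathcal O_0\subset\mathcal O_1$, (\ref{open}) shows that the $\mathcal O_j$ increase, and that they remain constant once two consecutive ones agree. By Hilbert's basis theorem, the decreasing chain $\mathcal Z_j$ stabilizes. Each equality $\mathcal Z_j=\mathcal Z_{j+1}$ can be tested, because the first-order theory of the real field is decidable \cite{Tar}. We find the first such $j$ and check whether $\ker J'\in\mathcal O_j$. \hfill $\blacksquare$

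\section{Numerical Examples}

Two small examples illustrate the full-rank case.

\begin{example}\label{e1}
Let $n=m=2$, $d=1$, $\bar A=0$, $\bar B=I$ and, for real $\mu\ne1$,
\begin{gather*}
A=\begin{bmatrix}3&2\mu-2\\1&0\end{bmatrix},\qquad
A_1=\begin{bmatrix}0&-2-6\mu\\0&-1-2\mu\end{bmatrix},\\
B=L=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\end{gather*}
The matrix $A$ is invertible, and (\ref{sk}) holds with $o=(0,0,1)'$ and
\[
T^{-1}=\begin{bmatrix}3&2\mu-2&-2-6\mu\\1&0&-1-2\mu\\0&1&0\end{bmatrix}.
\]
The characteristic polynomial is $(\lambda-1)^3$, so the last diagonal entry $b_j$ of $T^j$ is a polynomial in $j$ of degree at most two. From $b_0=1$, $b_{-1}=0$ and $b_{-2}=-1-2\mu$ we get
\[
b_j=(j+1)(1-\mu j).
\]
If $\mu=1/\tau$ for an integer $\tau\ge2$, then $V_0,\ldots,V_\tau$ are lines, $V_{\tau+1}=TX_0\ne X_0$ and $V_{\tau+2}=R^3$, because $L$ has no real invariant line. For every other $\mu$, all $V_j$ are lines. Hence the system is exactly null controllable if and only if
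\[
\mu\in\{1/2,1/3,1/4,\ldots\},
\]
and the least horizon that serves all initial states is $N=1+1/\mu$.

This set is not semialgebraic. Nor can it be described by asking that some member of a sequence of matrices, with entries rational in the coefficients, have full rank. Such a test accepts either no $\mu$ or all but finitely many. So no Gramian or rank criterion of this form is necessary and sufficient, even for $n=2$ and $\bar B=I$.
\end{example}

\begin{example}
Take $\mu=1/2$ in Example \ref{e1}, with $x(-1)=0$ and $x(0)=(x_1,x_2)'$. Apply
\begin{gather*}
u(0)=(-x_1,0)',\qquad u(2)=u(3)=0,\\
u(1)=\big(3x_1-\tfrac52x_2-w(0)x_1\big)(1,1)'.
\end{gather*}
Direct substitution shows that the second entry of $x(1)$ is zero and that $x(2)=\zeta(1,1)'$ for a random scalar $\zeta$. Then $x(3)=\zeta(2,1)'$ and $x(4)=\zeta(5,2)'-\zeta(5,2)'=0$, in agreement with $N=3$.
\end{example}

\section{Conclusions}

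We have determined the algorithmic status of exact null controllability for discrete-time systems with multiplicative noise, state delay and rational coefficients. With $\Rank(\bar B)=n$, the problem is Turing equivalent to the Skolem problem. With $\Rank(\bar B)=n-1$ or $\bar B=0$, it is undecidable for a one-step delay in a fixed dimension, and the horizon has no computable bound. Null controllability of a scalar output is undecidable without delay, while exact controllability in the sense of Definition \ref{d3} is decidable for every rank. The delayed systems of Theorem \ref{t1} have many inputs, and we do not know whether a single input suffices there.

\end{document}
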